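# Tight Query Bounds for Deterministic Physarum-Type Solvers of Semi-Definite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Physarum-inspired algorithms solve a positive Semi-Definite Program (SDP) through a sequence of weighted least-squares problems, called update problems. We ask how far a better choice of conductances and step sizes can reduce their number. We allow every deterministic method that accesses the constraints only through update problems with positive definite conductances, and we place no limit on its memory or other computation. Consider $n\times n$ matrices, $n\le m\le n(n-1)/2$ constraints, a starting point on the central path, and $e^{-\sqrt n}\le\varepsilon\le1/100$. We prove that $\Theta(\sqrt n\log(1/\varepsilon))$ update problems are necessary and sufficient, in the worst case, to find the optimal value within $\varepsilon$ times the starting cost. The classical interior point bound is therefore optimal in this model. In the same model, at constant accuracy and with $m=\lfloor n/2\rfloor$, we obtain the tight lower bounds $\Omega(\sqrt n)$ for positive linear programs and $\Omega(n^{1/3})$ for $\ell_1$-minimization.

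## 1 Introduction

The slime mold Physarum polycephalum has been modeled as an electrical network whose conductances adapt to the current [1]. The directed version of this model solves linear programs (LPs)

$$\min\{c^Tx \mid Ax=b,\ x\ge0\}$$

with positive costs [2, 3]. At a point $x$, one computes the solution $q$ of $Aq=b$ that has least energy for the resistances $c_i/x_i$. This is the **update problem**. The dynamic is $\dot x=q-x$, and each step of its discretization solves one update problem.

Karrenbauer, Kamkari and Sharifi [4] extended this scheme to **positive SDPs**

$$\mathrm{OPT}=\min\{tr(CX)\mid \Omega X=b,\ X\succeq0\},\qquad C\succ0, \tag{1}$$

where $\Omega X=(tr(A_\ell X))_{\ell\in[m]}$. For $X\succ0$, their update problem has the solution

$$Q=G\Omega^Tp,\qquad \Omega G\Omega^Tp=b,\qquad G=\tfrac12(C^{-1}\otimes X+X\otimes C^{-1}), \tag{2}$$

and their algorithm replaces $X$ by $hQ+(1-h)X$. They suggest that a refined solver, with a better choice of $h$, might compete with established methods. Gao et al. [5] develop a general recipe in which the conductance $G$ is also a design choice.

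The benchmark is path following, whose Newton systems are update problems with a source term.

**Theorem 1.1.** *[6, 7] Starting on the central path, $O(\sqrt n\log(1/\varepsilon))$ Newton systems suffice to reduce the duality gap of (1) by a factor $\varepsilon$.*

Continuous time gives some reason to hope for much more. From a well-centered start, the LP dynamic reaches constant accuracy in time $O(\log n)$ (see [3] and Section 7). One might expect a good choice of conductances, step sizes or momentum to turn this into a small number of update problems.

We show that no deterministic choice does so. For methods that see the constraints only through update problems, Theorem 1.1 is optimal up to a constant factor, including its logarithm, whenever $n\le m\le n(n-1)/2$ and $e^{-\sqrt n}\le\varepsilon\le1/100$. The hard instances have orthonormal constraints, and they satisfy the assumption of [4] that $C^{-1}$ is feasible.

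Earlier lower bounds restrict how an algorithm moves. Todd and Ye [8] prove a bound of order $n^{1/3}$ for long-step primal-dual methods, and Bertsimas and Luo [9] treat potential reduction methods. Nesterov and Todd [10] show that the primal-dual central path is nearly optimal among short-step strategies. The constructions of [11, 12] apply to methods that stay near a central path. Our bound restricts only how the algorithm obtains information. It is a resisting-oracle argument in the tradition of Nemirovski and Yudin [13]. The closest oracle result we know of is the lower bound of Carmon et al. [14] for optimization over Euclidean balls, which does not let the algorithm change the metric between queries.

Section 2 defines the model and states the results. Section 3 shows how to answer an update problem while keeping two incompatible descriptions of the instance possible. Section 4 introduces a work function that measures the remaining uncertainty, and Section 5 shows that one query lowers it by only $O(\sqrt n)$. Section 6 treats $\ell_1$-minimization. Section 7 gives the matching algorithm and the limits of the results.

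## 2 Proposed Model

Let $\mathcal E$ be the space of symmetric $n\times n$ matrices, with $\langle A,B\rangle=tr(AB)$ and dimension $N=n(n+1)/2$. In the **LP case**, $\mathcal E$ is the space of diagonal matrices and $N=n$. An instance of (1) is **normalized** if the following conditions hold:

(N.1) $C=I$.

(N.2) $I$ is feasible, i.e., $b=\Omega I$.

(N.3) $A_1,\dots,A_m$ are orthonormal.

Every positive SDP in which $C^{-1}$ is feasible takes this form after a congruence and row operations. The point $I$ then lies on the central path and has cost $n$.

A **query** is a triple $(G,Z,r)$. Here $Z\in\mathcal E$ is the **source**, $r\in\mathbb R^m$ is the right-hand side, and the **conductance** $G:\mathcal E\to\mathcal E$ is any linear map with $\langle Y,GY\rangle>0$ for $Y\ne0$. We do not require $G$ to be symmetric. The **answer** is the unique pair $(Q,p)$ with

$$Q=Z+G\Omega^Tp,\qquad \Omega Q=r. \tag{3}$$

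For symmetric $G$, the matrix $Q$ minimizes the energy $\langle Q-Z,G^{-1}(Q-Z)\rangle$ subject to $\Omega Q=r$. Each of the following takes one query:

- The update problem (2), and a step of any reweighted least-squares scheme with positive weights.
- An interior point system $\Delta X+G\Delta S=R_c$, $\ \Omega\Delta X=r_p$, $\ \Omega^T\Delta y+\Delta S=R_d$, with $G$ as above.
- A product with $\Omega$ or with $\Omega^T$. By (N.3), it suffices to take $G=\mathrm{id}$.

A **method** is a deterministic procedure that receives $n$, $m$, $b$ and the accuracy, makes queries adaptively, and outputs a number. Answers are exact, and all other computation is free. The method is **$\varepsilon$-accurate** if its output is within $\varepsilon n$ of OPT on every normalized instance of the given size. Since $\mathrm{OPT}\le n$, a method with relative error $\varepsilon$ is $\varepsilon$-accurate.

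Throughout, $c_0=10^{-7}$. We have not optimized constants.

**Theorem 2.1.** *Let $0<\varepsilon\le1/100$ and $1\le m\le N$.*

*(i) Every $\varepsilon$-accurate method for SDP makes at least*

$$\Big\lfloor c_0\min\{m,\ N-m,\ n,\ \sqrt n\ln(1/\varepsilon)\}\Big\rfloor$$

*queries on some normalized instance.*

*(ii) There is an $\varepsilon$-accurate method that makes at most $\min\{m,\lceil8\sqrt n\ln(1/\varepsilon)\rceil\}$ queries. This also holds in the LP case.*

For $n\le m\le N-n$ and $\varepsilon\ge e^{-\sqrt n}$, both bounds have order $\sqrt n\log(1/\varepsilon)$. For $m\le n$, they have order $\min\{m,\sqrt n\log(1/\varepsilon)\}$ for every $\varepsilon\le1/100$, apart from rounding.

**Theorem 2.2.** *In the LP case, every $\frac1{100}$-accurate method makes at least $\lfloor c_0\min\{m,n-m,\sqrt n\}\rfloor$ queries on some normalized instance.*

The last result concerns the problem solved by the undirected Physarum dynamic. Here $\mathcal E=\mathbb R^n$, and $\mathbf 1$ is the all-ones vector.

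**Theorem 2.3.** *Let $\gamma\ge1$. Consider $\mathrm{OPT}=\min\{\|x\|_1\mid\Omega x=b\}$, where $\Omega$ has $m$ orthonormal rows and $b=\Omega\mathbf 1$. Every method whose output always lies in $[\mathrm{OPT},\gamma\,\mathrm{OPT}]$ makes at least $\lfloor c_0\min\{m,n-m,(n/\gamma^2)^{1/3}\}\rfloor$ queries on some instance.*

For constant $\gamma>1$ and $m=\lfloor n/2\rfloor$, this matches the $O(n^{1/3})$ least-squares solves of Ene and Vladu [15]. The exponent $1/3$ goes back to Christiano et al. [16].

## 3 The Update Problem

The adversary fixes the instance only after the method has stopped. This section has two parts:

- We describe the commitments that the answers create.
- We give a condition under which a query can be answered without deciding the instance.

### 3.1 What the Answers Reveal

A **record** consists of orthogonal subspaces $U,V\subseteq\mathcal E$ and a linear isometry $J:V\to\mathbb R^m$. A map $\Omega$ satisfying (N.3) **agrees** with the record if $\Omega U=0$ and $\Omega|_V=J$. In that case $\Omega^TJs=s$ for $s\in V$, because the orthogonal projection $\Omega^T\Omega$ preserves the norm of $s$.

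A **witness pair** is a pair $(\xi,\sigma)$ with $\xi\perp V$ and $\sigma\perp U$. We write $U+\xi$ for the span of $U$ and $\xi$.

**Lemma 3.1.** *Let $(\xi,\sigma)$ be a witness pair and let $\dim V<m<N-\dim U$. There are maps $\Omega_1,\Omega_2$ that agree with the record and satisfy $\Omega_1\xi=0$ and $\sigma\in\mathrm{range}(\Omega_2^T)$.*

*Proof.* Choose $m$-dimensional subspaces with

$$V\subseteq\mathcal R_1\subseteq(U+\xi)^\perp,\qquad V+\sigma\subseteq\mathcal R_2\subseteq U^\perp.$$

Extend $J$ to an isometry from $\mathcal R_i$ onto $\mathbb R^m$, and extend it by zero on $\mathcal R_i^\perp$. □

The adversary starts with $U=V=0$ and handles a query $(G,Z,r)$ in two steps.

**Step 1.** If $r\notin JV$, add to $V$ a unit vector orthogonal to $U+V+\xi$. Let $J$ send it to the normalized component of $r$ orthogonal to $JV$. Now $r\in JV$, and $(\xi,\sigma)$ is still a witness pair. Put $Z'=Z-J^{-1}r$.

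**Step 2.** Choose a **splitting** of $Z'$, which is a pair $(x,s)$ with

$$x+Gs=Z',\qquad x\perp V,\qquad s\perp U,\qquad x\perp s. \tag{4}$$

Replace $U$ by $U+x$ and $V$ by $V+s$, and extend $J$ isometrically. Answer $Q=J^{-1}r+x$ and $p=-Js$.

Every $\Omega$ that agrees with the new record satisfies $\Omega Q=r$ and $Z+G\Omega^Tp=Z-Gs=Q$. The answer is therefore correct for all such $\Omega$.

Before starting the method, the adversary answers the query $(\mathrm{id},I,0)$ for itself. Its answer has $p=-\Omega I$, so the adversary can give $b=-p$ to the method.

In each proof, $T$ denotes the claimed lower bound. We assume $T\ge1$ and suppose that the method always makes fewer than $T$ queries. The adversary then answers at most $T$ queries, including its own, so

$$\dim U\le T,\qquad\dim V\le2T,\qquad T\le c_0\min\{m,N-m\}. \tag{5}$$

Thus the extensions above are possible, and Lemma 3.1 applies at every stage.

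### 3.2 Choosing the Splitting

Fix a record, a conductance $G$, a source $Z'$, and a witness pair with $g=\langle\xi,\sigma\rangle>0$.

If $y\perp U$ and $Gy\in U$, then $\langle y,Gy\rangle=0$ and so $y=0$. Hence $\mathcal E=U\oplus GU^\perp$. For $y\in\mathcal E$, let $\Pi y$ be the unique element of $U^\perp$ with $y-G\Pi y\in U$. Define

$$V'=V+\Pi Z'+\Pi\xi,\qquad \mathcal A=(V')^\perp,\qquad \mathcal B=\{w\mid w\perp U+\xi,\ \ Gw\perp V'+\sigma\}.$$

By (5),

$$\operatorname{codim}\mathcal A\le2T+2,\qquad \operatorname{codim}\mathcal B\le3T+4,\qquad\dim\mathcal B\ge3. \tag{6}$$

Give $\mathcal B$ the inner product $(w,w')_G=\frac12(\langle w,Gw'\rangle+\langle w',Gw\rangle)$, with norm $|\cdot|_G$. For $a\in\mathcal A$ and $d\in\mathcal B$, define $\hat a,\check d\in\mathcal B$ by

$$(\hat a,w)_G=\langle a,w\rangle,\qquad(\check d,w)_G=\langle d,Gw\rangle\qquad\text{for all }w\in\mathcal B.$$

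Both maps are linear. Cauchy–Schwarz gives

$$|\hat a|_G\,|w|_G\ge|\langle a,w\rangle|\quad(w\in\mathcal B),\qquad |\check d|_G\ge|d|_G. \tag{7}$$

**Lemma 3.2.** *Suppose $a\in\mathcal A$ and $d\in\mathcal B$ satisfy*

$$(\hat a,\check d)_G=0,\qquad |\hat a|_G\,|\check d|_G\ge2g.$$

*Then $Z'$ has a splitting for which $(\xi+a,\sigma+d)$ is a witness pair of the new record.*

*Proof.* For $\tau\in\mathbb R$, put

$$s_0=\Pi Z'-\tau\Pi\xi,\qquad x_0=Z'-Gs_0,\qquad\rho=\langle\xi,s_0\rangle.$$

Then $s_0\in V'\cap U^\perp$ and $x_0-\tau\xi\in U$.

Let $\kappa=|\check d|_G/|\hat a|_G$. Since $\langle\xi,\Pi\xi\rangle=\langle G\Pi\xi,\Pi\xi\rangle\ge0$, the number $\rho$ is a nonincreasing affine function of $\tau$. We can therefore choose $\tau$ with $\tau g=\kappa\rho$.

For $w\in\mathcal B$, let $s=s_0+w$ and $x=x_0-Gw$. Then $x+Gs=Z'$, $x\perp V$ and $s\perp U$. The definitions of $\mathcal A$ and $\mathcal B$ give

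$$\begin{aligned}
\langle x,s\rangle&=\tau\rho-|w|_G^2,\\
\langle\xi+a,s\rangle&=\rho+(\hat a,w)_G,\\
\langle\sigma+d,x\rangle&=\tau g-(\check d,w)_G.
\end{aligned}$$

The last two expressions vanish at

$$w_0=-\rho\,\frac{\hat a}{|\hat a|_G^2}+\tau g\,\frac{\check d}{|\check d|_G^2},$$

and this vector satisfies

$$|w_0|_G^2=\frac{2\rho^2}{|\hat a|_G^2}\le\frac{\kappa\rho^2}{g}=\tau\rho.$$

Since $\dim\mathcal B\ge3$, we can add to $w_0$ a vector that is $G$-orthogonal to $\hat a$ and $\check d$ and obtain $|w|_G^2=\tau\rho$. All three expressions then vanish. Finally, $a\perp V$ and $d\perp U$, so the new pair also respects the old record. □

## 4 The Work Function

This section and the next cover both the SDP and the LP case. Given a record, call $(X,S)$ **admissible** if $X,S\succ0$, the pair $(\xi,\sigma)=(X-I,S-I)$ is a witness pair, and

$$\mu(X,S)=\frac{n-tr(X)-tr(S)-\langle X,S\rangle}{n}>0.$$

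An admissible pair shows that the optimal value is still undetermined. Take $\Omega_1,\Omega_2$ from Lemma 3.1. For $\Omega_1$, the matrix $X$ is feasible, so $\mathrm{OPT}_1\le tr(X)$. For $\Omega_2$, every feasible $X'$ satisfies $\langle X'-I,S-I\rangle=0$, and hence

$$tr(X')=n-tr(S)+\langle X',S\rangle\ge n-tr(S). \tag{8}$$

It follows that

$$\mathrm{OPT}_2-\mathrm{OPT}_1\ge n\,\mu(X,S). \tag{9}$$

We use the work function

$$W(X,S)=\ln\det X+\ln\det S+n\ln\mu(X,S). \tag{10}$$

It is modeled on the log-determinant work function of [4] and on primal-dual potential functions [17]. Here, however, $X$ and $S$ are feasible for two different instances.

Admissible pairs have $tr(X)+tr(S)<n$. The arithmetic-geometric mean inequality therefore gives

$$W(X,S)\le n\ln\big(\mu(X,S)/4\big). \tag{11}$$

The admissible set is bounded, and $W$ tends to $-\infty$ at its relative boundary. So $W$ attains its maximum whenever this set is nonempty.

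### 4.1 Generalized Eigenvalues at a Maximizer

**Lemma 4.1.** *Let $(X,S)$ maximize $W$ among admissible pairs. Put $\mu=\mu(X,S)$, and let $\mu\lambda_1,\dots,\mu\lambda_n$ be the eigenvalues of $XS$. Then:*

*(i) $\sum_i(2\lambda_i+1/\lambda_i)=5n$.*

*(ii) $0<\langle\xi,\sigma\rangle\le6n\mu$, and at least $n/2$ of the $\lambda_i$ are at least $1/10$.*

*Proof.*

(i) The matrix $X$ can move along $V^\perp$, and $S$ along $U^\perp$. Stationarity gives

$$v:=\mu X^{-1}-S-I\in V,\qquad u:=\mu S^{-1}-X-I\in U.$$

Since $\xi\perp v$, $\sigma\perp u$ and $u\perp v$,

$$\langle\xi,\sigma\rangle=\langle\xi-u,\sigma-v\rangle=\langle2X-\mu S^{-1},\,2S-\mu X^{-1}\rangle=\mu\sum_i\Big(4\lambda_i-4+\frac1{\lambda_i}\Big).$$

On the other hand, the definition of $\mu$ gives

$$\langle\xi,\sigma\rangle=2\langle X,S\rangle+n\mu=\mu\sum_i(2\lambda_i+1).$$

Comparing the two expressions proves (i).

(ii) All $\lambda_i$ are positive, so (i) gives $\sum_i2\lambda_i\le5n$ and $\sum_i1/\lambda_i\le5n$. Both claims follow. □

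### 4.2 Large Perturbations of Small Cost

The next lemma finds a matrix with one eigenvalue of order $\sqrt f$ in any subspace of small codimension. Its squared norm has order $f$, but it lowers the log-determinant by only $O(\sqrt f)$. This difference is the source of the square root in Theorem 2.1.

**Lemma 4.2.** *Let $\mathcal H$ be a $t$-dimensional space of $f\times f$ matrices that contains $I$. Assume one of the following:*

*(a) The matrices are symmetric and $t\le10^{-5}f$.*

*(b) The matrices are diagonal and $t\le\sqrt f/100$.*

*Then there is a symmetric matrix $E\perp\mathcal H$, diagonal in case (b), with*

$$\|E\|_F\ge25\sqrt f,\qquad I+E\succ0,\qquad\ln\det(I+E)\ge-39\sqrt f.$$

*Proof.* Put $\alpha=26\sqrt f$ and $\theta=1/(2\alpha)$. It suffices to find a unit vector $v$ and a symmetric matrix $K$ with

$$vv^T-K\perp\mathcal H,\qquad\|K\|_{op}\le\theta,\qquad\|K\|_F^2\le\theta. \tag{12}$$

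Indeed, let $E=\alpha(vv^T-K)$. Then $\|E\|_F\ge v^TEv\ge\alpha-\frac12$, and $I+E\succeq I-\alpha K\succeq\frac12I$. Since $I\in\mathcal H$, we have $tr(K)=1$. The inequality $\ln(1-y)\ge-y-y^2$ for $|y|\le\frac12$ now gives

$$\ln\det(I+E)\ge-\alpha-\alpha^2\theta=-39\sqrt f.$$

*Case (a).* Let $K$ be the orthogonal projection of $vv^T$ onto $\mathcal H$. If $v$ is uniform on the sphere and $B$ is traceless with $\|B\|_F=1$, then $\mathbb E(v^TBv)^2=2/(f(f+2))$. Summing over an orthonormal basis of the traceless part of $\mathcal H$, we find a $v$ with $\|K-I/f\|_F^2\le2t/f^2$. Since $f\ge10^5t$,

$$\|K\|_{op}\le\frac{2\sqrt{2t}}f\le\theta,\qquad\|K\|_F^2\le\frac1f+\frac{2t}{f^2}\le\theta.$$

*Case (b).* We use the idea of reweighting rows to reduce their leverage, due to Cohen et al. [18]. Let $\beta_1,\dots,\beta_f\in\mathbb R^t$ be the rows of a matrix whose columns are the diagonals of a basis of $\mathcal H$. For $\delta>0$, minimize

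$$\ln\det M-\theta\sum_j\ln\omega_j,\qquad\text{where } M=\delta I+\sum_j\omega_j\beta_j\beta_j^T,$$

over $\omega\in(0,1]^f$. The minimum exists because $\ln\det M\ge t\ln\delta$.

At the minimum, $\ell_j:=\omega_j\beta_j^TM^{-1}\beta_j\le\theta$, with equality whenever $\omega_j<1$. Since $\sum_j\ell_j\le t<f\theta$, some index $i$ has $\omega_i=1$.

Let $v=e_i$ and $y=M^{-1}\beta_i$, and let $K$ be diagonal with $K_{jj}=\omega_j\beta_j^Ty$. Then

$$|K_{jj}|\le\sqrt{\omega_j\ell_j\ell_i}\le\theta,\qquad \|K\|_F^2+\delta\|y\|^2\le y^TMy=\ell_i\le\theta.$$

The inner products of $vv^T-K$ with the basis of $\mathcal H$ form the vector $\beta_i-(M-\delta I)y=\delta y$, whose norm is at most $\sqrt{\delta\theta}$. Passing to a convergent subsequence as $\delta\to0$ gives (12). □

## 5 Lower Bound on the Number of Queries

Here $T$ is the bound in Theorem 2.1(i), or the bound in Theorem 2.2 in the LP case. Since $T\ge1$, we have $n\ge10^7$. Let $W^*$ be the maximum of $W$ for the current record.

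**Lemma 5.1.** *If an admissible pair exists, each of the first $T$ queries can be answered so that an admissible pair still exists and $W^*$ decreases by at most $40\sqrt n$.*

*Proof.* Carry out Step 1 with the witness pair of a maximizer. That maximizer remains admissible, so it is still a maximizer. Call it $(X,S)$ and use the notation of Lemma 4.1.

Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. By simultaneous diagonalization, there is an invertible $P$ with $X=PP^T$ and $P^TSP=\mu\Lambda$. Put $\tilde P=P^{-T}(\mu\Lambda)^{1/2}$, so that

$$S=\tilde P\tilde P^T,\qquad P^T\tilde P=(\mu\Lambda)^{1/2}.$$

In the LP case, take $P$ diagonal.

Let $f=\lfloor n/4\rfloor\ge n/5$. By Lemma 4.1, there are disjoint index sets $F_1,F_2$ of size $f$ on which $\lambda_k\ge1/10$. We will choose matrices $E_i$ supported on $F_i\times F_i$ and set

$$a_i=PE_iP^T,\qquad d_i=\tilde PE_i\tilde P^T\qquad(i=1,2).$$

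We choose $E_1$ first and then $E_2$, subject to these conditions:

- $a_i\in\mathcal A$ and $d_i\in\mathcal B$.
- $tr(a_i)=\langle a_i,S\rangle=0$ and $tr(d_i)=\langle X,d_i\rangle=0$.
- When choosing $E_2$, also $(\hat a_1,\check d_2)_G=(\hat a_2,\check d_1)_G=0$.

By (6), each $E_i$ is subject to at most $5T+12$ homogeneous linear conditions. Together with the identity on $F_i$, they define a space $\mathcal H$ of dimension at most $18T$. This is at most $10^{-5}f$ in the SDP case and at most $\sqrt f/100$ in the LP case. We take $E_i$ from Lemma 4.2.

We have

$$\langle a_i,d_j\rangle=\mu\sum_{k,l}\sqrt{\lambda_k\lambda_l}\,(E_i)_{kl}(E_j)_{kl}.$$

For $i\ne j$, this vanishes because the supports are disjoint. For $i=j$, we use (7) and Lemma 4.1(ii) to obtain

$$|\hat a_i|_G\,|\check d_i|_G\ge\langle a_i,d_i\rangle\ge\frac{625f\mu}{10}\ge12n\mu\ge2g.$$

Multiplying these inequalities for $i=1,2$ and regrouping gives

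$$\big(|\hat a_1|_G|\check d_2|_G\big)\big(|\hat a_2|_G|\check d_1|_G\big)\ge(2g)^2.$$

Thus, whatever the conductance is, some pair $(a_i,d_j)$ with $i\ne j$ satisfies the hypotheses of Lemma 3.2. Use the resulting splitting in Step 2.

The matrices

$$X+a_i=P(I+E_i)P^T,\qquad S+d_j=\tilde P(I+E_j)\tilde P^T$$

are positive definite and give a witness pair for the new record. The second group of conditions and the identity $\langle a_i,d_j\rangle=0$ show that $\mu$ is unchanged. The new pair is therefore admissible, and $W$ has decreased by at most $78\sqrt f\le40\sqrt n$. □

*Proof of Theorems 2.1(i) and 2.2.* For the empty record, $X=S=I/4$ is admissible, with $\mu=7/16$ and $W=n\ln(7/256)$. Answer all queries according to Lemma 5.1. When the method stops, (11) shows that a maximizer satisfies

$$\mu\ge\frac7{64}\,e^{-40T/\sqrt n}. \tag{13}$$

In both cases $T\le\sqrt n\ln(1/\varepsilon)/120$, where $\varepsilon=1/100$ in the LP case. Since $\varepsilon\le1/100$,

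$$\mu\ge\frac7{64}\,\varepsilon^{1/3}>2\varepsilon.$$

By (9), there are two normalized instances that have the same $b$, give the same answers to all queries, and have optimal values more than $2\varepsilon n$ apart. The method produces the same output on both, so it is not $\varepsilon$-accurate. □

A solver may reuse one factorization of $\Omega G\Omega^T$ for several right-hand sides. Call a set of queries a **round** if they share one conductance and are submitted together.

**Corollary 5.2.** *Let $\varepsilon\le1/100$. Suppose an $\varepsilon$-accurate method for SDP always makes fewer than $\lfloor c_0\min\{m,N-m,n\}\rfloor$ queries in total. Then it uses at least $\lfloor\sqrt n\ln(1/\varepsilon)/120\rfloor$ rounds on some normalized instance.*

*Proof.* The bounds (5) and the proof of Lemma 5.1 remain valid with $T=\lfloor c_0\min\{m,N-m,n\}\rfloor$.

In each round, first perform Step 1 for all queries. Splittings that have been entered in the record can be combined linearly, so it suffices to split a basis of the span of the sources $Z'$. Choose the basis so that all but at most one of its elements satisfy $\langle\xi,\Pi Z'\rangle=0$.

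For those elements, use the splitting $(Z'-G\Pi Z',\Pi Z')$. It leaves $U$ and $\Pi$ unchanged and keeps the maximizer admissible. Apply Lemma 5.1 to the remaining element.

Each round thus costs at most $40\sqrt n$. So (13) holds with the number of rounds, including the adversary's own query, in place of $T$. The conclusion follows as before. □

## 6 The Undirected Problem

In $\ell_1$-minimization, the dual variable is bounded in every coordinate. The adversary can therefore concentrate only the primal perturbation and must spread the dual one. Lemma 3.2 applies as before, but it gives a different exponent.

*Proof of Theorem 2.3.* Use Section 3 with $\mathbf 1$ in place of $I$. Start with $\xi=\sigma=\mathbf 1$, and put $\alpha=8\sqrt{nT}$. After $k\le T$ queries, we will have a witness pair with

$$\langle\xi,\sigma\rangle=\langle\mathbf 1,\sigma\rangle=n,\qquad\|\sigma\|_2^2\le n(1+k/T),\qquad\|\sigma\|_\infty\le5. \tag{14}$$

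Given the next query, perform Step 1 and let

$$\mathcal K=\mathcal A\cap\mathcal B\cap\{\mathbf 1,\sigma\}^\perp.$$

By (6), its codimension is at most $13T$. Diagonalize the form $|w|_G^2$ on $\mathcal K$ with respect to the Euclidean inner product, and let $\lambda$ be a median eigenvalue. This gives subspaces $\mathcal K_-,\mathcal K_+\subseteq\mathcal K$, each of dimension at least $0.45n$, with

$$|w|_G^2\le\lambda\|w\|_2^2\ \text{ on }\mathcal K_-,\qquad |w|_G^2\ge\lambda\|w\|_2^2\ \text{ on }\mathcal K_+.$$

Let $\pi$ and $\pi_-$ be the Euclidean projections onto $\mathcal K$ and $\mathcal K_-$.

*Choice of $a$.* Since $\sum_i\|\pi_-e_i\|_2^2\ge0.45n$, at least $n/4$ indices satisfy $\|\pi_-e_i\|_2\ge\frac12$. Since $\sum_i\|e_i-\pi e_i\|_2^2\le13T$, one of these indices also satisfies

$$\|e_i-\pi e_i\|_2^2\le52T/n.$$

Let $a=\pm\alpha\,\pi e_i$. Choose the sign so that the error vector $\pm(e_i-\pi e_i)$ has nonpositive inner product with the sum of the earlier error vectors. Taking $w=\pi_-e_i$ in (7) gives

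$$|\hat a|_G\ge\frac{\alpha}{2\sqrt\lambda}.$$

*Choice of $d$.* By (14), at most $n/8$ coordinates have $|\sigma_j|>4$. Consider the vectors $d\in\mathcal K_+$ that vanish on these coordinates and satisfy $\langle a,d\rangle=(\hat a,\check d)_G=0$. They form a subspace of dimension at least $n/4$.

Let $d$ be a vertex of the intersection of this subspace with the cube $\|d\|_\infty\le T^{-1/2}$. At least $n/4$ coordinates of $d$ equal $\pm T^{-1/2}$. Hence, by (7),

$$|\check d|_G\ge\frac12\sqrt{\lambda n/T}.$$

It follows that $|\hat a|_G|\check d|_G\ge2n=2g$. By Lemma 3.2, we can answer the query and pass to $(\xi+a,\sigma+d)$. The first two conditions of (14) persist because $a\perp\sigma,d$ and $d\perp\xi,\sigma,\mathbf 1$, and because $\|d\|_2^2\le n/T$. The third persists because only coordinates with $|\sigma_j|\le4$ change, each by at most one.

When the method stops, the sum of the error vectors has squared Euclidean norm at most $52T^2/n$. Its $\ell_1$-norm is therefore at most $8T$, and

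$$\|\mathbf 1-\xi\|_1\le9\alpha T=72\sqrt{nT^3}<\frac n{5\gamma}.$$

Take $\Omega_1,\Omega_2$ from Lemma 3.1. For $\Omega_1$, the vector $\mathbf 1-\xi$ is feasible, so $\gamma\,\mathrm{OPT}_1<n/5$. For $\Omega_2$, every feasible $x$ has $\langle x,\sigma\rangle=\langle\mathbf 1,\sigma\rangle=n$, so $\mathrm{OPT}_2\ge n/5$. No output is correct for both instances. □

## 7 Matching Algorithm and Discussion

### 7.1 The Algorithm

The upper bound is the classical short-step barrier method [6]. We include its analysis to show that it fits the model.

**Algorithm 1: Path following by update problems**

> **Input:** A normalized instance, accessed through (3), and $\varepsilon$.
> **Output:** An estimate of OPT.
>
> Let $X=I$, $\nu=1$ and $h=1/(8\sqrt n)$;
> **repeat**
> &emsp;Update $\nu=(1-h)\nu$;
> &emsp;Query $G(Y)=XYX$, $\ Z=2X-X^2/\nu$, $\ r=b$, and obtain $(Q,p)$;
> &emsp;Update $X=Q$;
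> **until** $\nu\le\varepsilon$;
> **return** $tr(X)$

*Proof of Theorem 2.1(ii).* Define

$$\delta(X,\nu)=\min\big\{\|I-X^{1/2}SX^{1/2}/\nu\|_F\ \big|\ S\in I+\mathrm{range}(\Omega^T)\big\}.$$

Initially $\delta=0$. If $\delta\le1/4$ at the start of an iteration, then after $\nu$ is reduced,

$$\delta\le\frac{1/4+h\sqrt n}{1-h}\le\frac12.$$

Put $S=I-\nu\,\Omega^Tp$ and $D=I-X^{1/2}SX^{1/2}/\nu$. By (3), $Q=X^{1/2}(I+D)X^{1/2}$. The equation $\Omega(Q-X)=0$ is the optimality condition in the definition of $\delta$, so $\|D\|_F=\delta\le1/2$. Hence $Q,S\succ0$.

The matrix $QS/\nu$ is similar to $I-D^2$. This gives $\delta(Q,\nu)\le1/4$ and $\langle Q,S\rangle\le n\nu$. As in (8),

$$0\le tr(Q)-\mathrm{OPT}\le\langle Q,S\rangle\le n\nu.$$

The algorithm stops after at most $\lceil8\sqrt n\ln(1/\varepsilon)\rceil$ queries.

Alternatively, the query $(\mathrm{id},0,e_\ell)$ returns $Q=A_\ell$, so $m$ queries determine the instance. □

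### 7.2 Continuous Time and Discrete Steps

On a normalized LP started at $\mathbf 1$, the Physarum dynamic is $\dot x_i=x_i((\Omega^Tp)_i-1)$. For an optimum $x^*$, the standard entropy argument [2, 3] gives

$$\frac d{dt}\sum_i(x_i-x_i^*\ln x_i)=\mathrm{OPT}-\sum_ix_i.$$

The cost is nonincreasing and $x_i\le n$, so the error at time $t$ is at most $n(1+\ln n)/t$. Thus the dynamic reaches error $n/100$ in time $O(\log n)$.

By Theorem 2.2, for $m=\lfloor n/2\rfloor$, any deterministic discretization in our model needs $\Omega(\sqrt n)$ update problems to guarantee that accuracy. Adaptive steps, higher-order integrators and other conductances cannot close this gap.

### 7.3 Limits of the Results

The lower bounds count queries and are not lower bounds on running time. They do not apply to algorithms that inspect the entries of $\Omega$, or to restricted classes of instances such as networks. They also leave room to make each iteration cheaper. We assume nonsingular conductances, so the null-space restarts of [4] are not covered.

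Determinism is essential to our proof. For $m\ll n$, it is also essential to Theorem 2.2, since the randomized method of Lee and Sidford [19] solves LPs with $\tilde O(\sqrt m)$ linear systems. We leave open whether Theorem 2.1 holds for randomized methods when $m$ is proportional to $N$, and whether the factor $\log(1/\varepsilon)$ is necessary for LPs.
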